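\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort,square]{natbib}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Losses on Pairs Are Necessary and Sufficient\\ to Elicit Fair Decisions}
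\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair classifiers are commonly specified by adding a disparity penalty to an expected loss, and then trained with a loss on single examples or minibatches.
The penalty describes the whole population, so the two objectives need not lead to the same decisions.
We determine how many examples a loss must see for them to agree.
For every convex Lipschitz regularizer of group-conditional rates, we construct a smooth loss on \emph{pairs} of examples whose risk is convex and whose $\delta$-minimizers are $O(\sqrt\delta)$-optimal.
In contrast, for parity regularizers no loss on single examples is consistent, and no loss that is convex on each batch is consistent at any batch size.
Both statements allow arbitrary prediction spaces, auxiliary parameters, and links.
For demographic parity, equal opportunity, and equalized odds, we also find the best possible regret of $\delta$-minimizers up to constants.
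It is $\delta^{1/4}$ for single examples and $\delta+\sqrt{\delta/m}$ for batches of size $m\ge2$.
For objectives that only score the treatments given to a batch, it is $1/\sqrt{m\log(1/\delta)}$ whenever $e^{-m/\log^2m}\le\delta\le1/m$.
\end{abstract}

\section{Introduction}
Consider a lender who wants accurate decisions and similar approval rates across two groups.
A natural way to state this goal is to minimize the error rate plus a multiple of the difference in approval rates.
\citet{finocchiaro2023} proposed viewing the minimizer of such an objective as a \emph{regularized property} of the data distribution, and studied when it differs from the unregularized one.

This viewpoint raises a basic question.
In property elicitation, one recovers a property by minimizing the expectation of a loss that can be evaluated on observed data.
A fairness regularizer does not have that form, since it depends on the treatments and outcome probabilities of an entire population.
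Finocchiaro accordingly optimizes over all agents jointly, and asks whether the problem has a more efficient formulation.
In practice, the regularizer is evaluated on a minibatch or replaced by a convex relaxation, and either step can change the minimizer again.
Is there \emph{any} loss on a bounded number of examples that elicits the regularized property?

We show that there is, and that the number of examples needed is two.
Theorem~\ref{thm:pairs} gives an explicit smooth loss on pairs with a convex risk and a square-root regret bound.
It covers any finite number of treatments and groups, label-dependent criteria such as equalized odds, and models that cannot see group membership.
The loss involves no inner maximization, no second stage, and no parameter that must be sent to a limit.
Theorem~\ref{thm:impossible} shows why the usual designs cannot achieve this: a consistent loss must couple examples, and although its expectation may be convex, the loss cannot be convex on every batch.

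We then ask what larger batches are worth.
Scale the loss to $[0,1]$ and suppose that its expectation is minimized to precision $\delta$.
For the common fairness metrics, Theorems~\ref{thm:rates} and~\ref{thm:direct} give the smallest worst-case regret that any loss can guarantee, even one designed for the given $\delta$.
\begin{center}
\begin{tabular}{ll}
\hline
Besides groups and labels, the loss sees & Optimal regret\\
\hline
an arbitrary prediction for one example & $\Theta(\delta^{1/4})$\\
arbitrary predictions for $m\ge2$ examples & $\Theta(\delta+\sqrt{\delta/m})$\\
the treatments of $m$ examples & $\Theta(1/\sqrt{m\log(1/\delta)})$\\
\hline
\end{tabular}
\end{center}
The last row holds for $e^{-m/\log^2m}\le\delta\le1/m$.
The usual batch estimate of the regularizer has bias $O(1/\sqrt m)$.
At polynomial precision, therefore, no correction to that estimate improves its guarantee by more than a factor of order $\sqrt{\log m}$.

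In \S~\ref{sec:background} we set up the model.
In \S~\ref{sec:two} we prove that pairs are necessary and sufficient, and in \S~\ref{sec:rates} we prove the rates in the table.

\subsection{Literature review}
Many in-processing methods use convex relaxations of fairness metrics~\citep{zafar2017,bechavod2017,donini2018,wu2018}, and \citet{lohaus2020} show that popular relaxations can fail to produce fair classifiers.
The closest consistency results that we know are those of \citet{song2026}, who extend the calibration theory of \citet{bartlett2006} to fairness-aware classification.
Following \citet{menon2018}, they use a signed disparity with a fixed multiplier, which makes the objective linear in the classifier.
For an absolute disparity or a constraint, the correct multiplier depends on the unknown distribution, and this is the case we treat.

Optimal fair classifiers can already be learned by post-processing probability estimates~\citep{hardt2016,xian2023}, or by solving a sequence of cost-sensitive problems~\citep{agarwal2018,narasimhan2024}.
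Our question is whether one fixed risk minimization can do the same.
The difficulty caused by minibatches is also well known~\citep{buyl2023}.
\citet{lowy2021} avoid it with a min-max formulation, \citet{rychener2022} give unbiased gradients for a squared kernel penalty, and \citet{levy2020} bound the analogous bias in distributionally robust optimization.
Our lower bounds apply to all losses of a given batch size.

Elicitation complexity counts the reports needed to elicit a statistic~\citep{lambert2008,frongillo2021}.
\citet{casalaina2017} introduced losses on several observations, and we use their device of multiplying statistics of independent observations.
They score one report against repeated draws from one distribution, whereas our examples have different features and receive different predictions.
Without a regularizer, consistent polyhedral surrogates have linear regret bounds~\citep{fw2021}.
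With an absolute disparity, we show that no bounded surrogate does.

\section{Background}\label{sec:background}
Fix finite sets of treatments $\T$, groups $\Sc$, and labels $\Y$, and let $\Z=\Sc\times\Y$.
An agent has features $X$ in an arbitrary measurable space $\X$ and an outcome $Z=(S,Y)$, with joint law $P$.
The features may or may not reveal $S$.
Write $p^*(x)\in\Delta_\Z$ for the conditional law of $Z$ given $X=x$.
A \emph{rule} $h:\X\to\Delta_\T$ assigns the treatment $T\sim h(X)$, which is scored by $L:\T\times\Y\to[0,1]$.
We abbreviate $L(h)=\E L(T,Y)$, write $|\cdot|$ for the Euclidean norm, and assume that all maps are measurable.

\subsection{Regularization functions}
Fix events $A_1,\dots,A_k\subseteq\Z$ and functions $\phi_j:\T\times\Z\to[0,1]$.
The \emph{rates} of a rule are $r_j(h)=\E[\phi_j(T,Z)\mid Z\in A_j]$.
We consider distributions with $\pi_j:=P(Z\in A_j)\ge\pi_0$ for a fixed $\pi_0>0$; the $\pi_j$ themselves are unknown.
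For a continuous regularizer $\R:[0,1]^k\to\reals$, define
\begin{equation}\label{eq:objective}
J(h)=L(h)+\R(r(h)),\qquad \reg(h)=J(h)-\min_{h'}J(h').
\end{equation}
The \emph{regularized property} maps $P$ to $\arg\min J$.
This is the population version of the definition in~\citep{finocchiaro2023}, with randomized treatments and with the regularization weight absorbed into $\R$.
The attainable laws of $(T,Z)$ form a compact convex set, being a linear image of the weak-$*$ compact set of rules.
In particular, the minimum exists.

Our lower bounds use only the \emph{balanced setting}: $\T=\Y=\{0,1\}$, $\Sc=\{a,b\}$, $L$ is the 0-1 loss, and $Z$ is known to be uniform.
Here we identify $h(x)$ with the probability of acceptance.
The rates are $q_{s,y}=P(T=1\mid S=s,Y=y)$, and we write $q=(q_a,q_b)$ with $q_s=(q_{s,0},q_{s,1})$.
Then
\[
J=\tfrac12+\ip{\cc}{q_a}+\ip{\cc}{q_b}+\R(q),\qquad \cc=(\tfrac14,-\tfrac14).
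\]

\begin{definition}[Parity and gap regularizers]
A continuous $\R\ge0$ is a \emph{parity regularizer} if it vanishes whenever $q_a=q_b$, and is positive for the rule that accepts all of group $a$ and none of group $b$.
It is a \emph{gap regularizer} if, in addition, $\R(q)=\|q_a-q_b\|$ for a seminorm $\|\cdot\|$ that is a finite sum of absolute values of linear forms.
\end{definition}

With $v=q_a-q_b$, gap regularizers include all positive multiples of the demographic parity gap $|v_0+v_1|/2$, the false positive rate gap $|v_0|$, and the equal opportunity gap $|v_1|$.
They also include the equalized odds gaps $|v_0|+|v_1|$ and $\max(|v_0|,|v_1|)=(|v_0+v_1|+|v_0-v_1|)/2$.

\subsection{Property elicitation with batches}
We let a model make arbitrary predictions, and also let it fit parameters that all agents share, such as thresholds or multipliers.

\begin{definition}[Surrogate, consistency]
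A \emph{surrogate of order $m$} consists of a parameter set $\W$, a report set $\U$, a loss $\ell:\W\times(\U\times\Z)^m\to[0,\infty)$, and a link $\psi:\W\times\U\to\Delta_\T$.
A \emph{model} is a pair $(\theta,f)$ with $\theta\in\W$ and $f:\X\to\U$.
Its rule is $x\mapsto\psi(\theta,f(x))$, and its \emph{risk} is
\[
\Phi(\theta,f)=\E\,\ell\big(\theta,(f(X_i),Z_i)_{i=1}^m\big),\qquad (X_i,Z_i)\ \text{i.i.d.\ from }P.
\]
A model is a \emph{$\delta$-minimizer} if its risk is at most $\inf\Phi+\delta$.
The surrogate is \emph{consistent} if, for every $P$, the regret tends to zero along every sequence of models with $\Phi\to\inf\Phi$.
\end{definition}

As usual, features enter the loss and the link only through the report.
We place no restriction on the dimensions of $\W$ and $\U$.

\section{The order needed to elicit a regularized property}\label{sec:two}

\subsection{Pairs suffice}
We ask the model to report a rule together with a dual certificate of its optimality, and we charge it for the errors in that certificate.
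Minimizing squared residuals of optimality conditions is a known approach to deterministic cone programs~\citep{lan2011}.
Here there are two kinds of conditions.
Some say that a population mean is zero, and the square of a mean can be estimated from two examples.
The others involve $\E[M_\nu(\cdot,Z)\mid X]$, where the cost matrix $M_\nu$ depends on the multipliers $\nu$.

The second kind is harder.
Regressing on $M_\nu(\cdot,Z)$ adds a conditional variance that depends on $\nu$, and so elicits the wrong multipliers.
This is the double sampling problem of reinforcement learning~\citep{baird1995}, and a second example with different features does not remove it.
Reporting an estimate $p$ of $p^*$ avoids the variance but introduces the nonconvex product $M_\nu p$.
We restore convexity by placing this product inside a Schur complement.

\paragraph{The loss}
Let $\R$ be convex and $\kappa$-Lipschitz for the maximum norm.
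Extend it to $\reals^k$ with the same two properties, and let $\R^*$ be its convex conjugate.
Set $B=1+\kappa/\pi_0$ and $N=2B\sqrt{|\T||\Z|}$.
Parameters and reports range over the compact convex sets
\begin{align*}
\W&=\{(r,\tau,\nu,\rho): r\in[0,1]^k,\ \|\tau\|_1\le\kappa,\ \|\nu\|_1\le\kappa/\pi_0,\ \R(r)+\R^*(\tau)\le\rho\le\kappa\},\\
\U&=\{(h,p,w,v)\in\Delta_\T\times\Delta_\Z\times\reals^\T\times\reals: -B\le v\le w_t\le B\ \text{for all }t\}.
\end{align*}
The link returns the coordinate $h$.
For $z=(s,y)$, define
\[
M_\nu(t,z)=L(t,y)+\sum_j\nu_j\ones_{A_j}(z)\phi_j(t,z),\qquad
\Sigma_\nu=\begin{pmatrix}I&M_\nu^\top\\ M_\nu&N^2I\end{pmatrix}.
\]
The entries of $M_\nu$ lie in $[-B,B]$, so its operator norm is at most $N/2$ and $\Sigma_\nu$ is positive definite.
Let
\[
\ell_1(\theta,u,z)=\begin{pmatrix}p\\w\end{pmatrix}^{\!\top}\Sigma_\nu^{-1}\begin{pmatrix}p\\w\end{pmatrix}-2p_z+1,
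\]
and let $G(\theta,u,z)\in\reals^{2k+1}$ have coordinates
\[
G_0=\ip{L(\cdot,y)}{h}+\rho-v,\quad
G_j=\ones_{A_j}(z)\big(\ip{\phi_j(\cdot,z)}{h}-r_j\big),\quad
G_{k+j}=\ones_{A_j}(z)\nu_j-\tau_j
\]
for $1\le j\le k$.
Up to an additive constant that makes it nonnegative, the loss on a pair is
\begin{equation}\label{eq:pair}
\ell=\tfrac12\ell_1(\theta,u,z)+\tfrac12\ell_1(\theta,u',z')+\ip{G(\theta,u,z)}{G(\theta,u',z')}.
\end{equation}

\begin{theorem}\label{thm:pairs}
The loss \eqref{eq:pair} is bounded and smooth.
For every $P$, its risk is jointly convex in $(\theta,f)$ and attains its minimum, and the rule $h$ of every $\delta$-minimizer satisfies
\[
\reg(h)\le(B+\sqrt k+2N)\sqrt\delta.
\]
\end{theorem}

\begin{proof}
\emph{Convexity.}
The loss is smooth near its compact domain, and hence bounded.
The matrix fractional function $\xi^\top\Sigma^{-1}\xi=\sup_\eta\{2\ip{\eta}{\xi}-\eta^\top\Sigma\eta\}$ is jointly convex in $(\xi,\Sigma)$, being a supremum of linear functions~\citep{boyd2004}.
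Since $\Sigma_\nu$ is affine in $\nu$, the function $\ell_1$ is convex.
Put $e=\E G(\theta,f(X),Z)$, which is affine in $(\theta,f)$.
By independence, $\Phi=\E\ell_1+|e|^2$, so $\Phi$ is convex.

Write $f(X)=(h,p,w,v)$, suppressing the argument $X$.
The Schur complement formula gives
\begin{equation}\label{eq:excess}
\Phi=c_P+\E|p-p^*|^2+\E\big[(w-M_\nu p)^\top(N^2I-M_\nu M_\nu^\top)^{-1}(w-M_\nu p)\big]+|e|^2,
\end{equation}
where $c_P$ does not depend on the model.
We will also use the following identity, valid for every $\nu$ and every rule $h'$:
\begin{equation}\label{eq:lagrangian}
L(h')+\sum_j\pi_j\nu_jr_j(h')=\E\ip{M_\nu p^*(X)}{h'(X)}.
\end{equation}

\emph{The minimum equals $c_P$.}
Let $h$ be an optimal rule and $r=r(h)$.
The attainable pairs $(L(h'),r(h'))$ form a convex set, and $\R$ is finite and convex on $\reals^k$.
Hence there is $\tau\in\partial\R(r)$ such that $h$ minimizes $L(h')+\ip{\tau}{r(h')}$.
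We have $\|\tau\|_1\le\kappa$ and $\R(r)+\R^*(\tau)=\ip{\tau}{r}\le\kappa$.
Take
\[
\rho=\ip{\tau}{r},\qquad \nu_j=\tau_j/\pi_j,\qquad p=p^*,\qquad w=M_\nu p^*,\qquad v=\min_tw_t.
\]
The minimum over $h'$ of the right side of \eqref{eq:lagrangian} is $\E v$.
Thus $\E v=L(h)+\rho$, that is, $e_0=0$.
The other coordinates of $e$ and the two expectations in \eqref{eq:excess} vanish by construction.

\emph{Regret.}
Now take any $\delta$-minimizer.
By \eqref{eq:excess}, we have $|e|\le\sqrt\delta$, $\E|p-p^*|\le\sqrt\delta$, and $\E|w-M_\nu p|\le N\sqrt\delta$.
Consequently $\E|w-M_\nu p^*|\le2N\sqrt\delta$.
For any rule $h'$, Fenchel's inequality, \eqref{eq:lagrangian}, and $v\le\min_tw_t$ give
\[
J(h')\ge L(h')+\ip{\tau}{r(h')}-\R^*(\tau)
\ge\E v-2N\sqrt\delta-\sum_j|e_{k+j}|-\R^*(\tau).
\]
For the model's own rule, $e_j=\pi_j(r_j(h)-r_j)$ and $\R(r)\le\rho-\R^*(\tau)$, so
\[
J(h)\le L(h)+\R(r)+\frac{\kappa}{\pi_0}|e|\le\E v-\R^*(\tau)+B|e|.
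\]
Subtracting these inequalities proves the bound.
\end{proof}

Two fresh examples give an unbiased gradient of this convex risk, and the dimension of a report does not depend on the size of the population.
The risk under an empirical distribution is also convex.
It can be evaluated in time linear in the sample size, since the pair term is the squared norm of an average.

The same loss handles hard constraints.

\begin{corollary}
Let $D$ be a convex Lipschitz function of the rates that vanishes for constant rules, and let $\alpha>0$.
There is a surrogate of order two with convex risk whose $\delta$-minimizers satisfy
\[
L(h)\le\min\{L(h'):D(r(h'))\le\alpha\}+C\sqrt\delta,\qquad D(r(h))\le\alpha(1+C\sqrt\delta),
\]
where $C$ does not depend on $P$ or $\delta$.
\end{corollary}
\begin{proof}
Take $\R=(2/\alpha)(D-\alpha)_+$ and let $L^*$ be the constrained minimum.
Suppose that $h$ violates the constraint by $\eta\ge0$.
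Mixing in a constant rule with weight $\eta/(\alpha+\eta)$ restores feasibility, so $L^*\le L(h)+\eta/\alpha$.
Therefore $J(h)\ge L^*+\eta/\alpha$ and $\min J=L^*$.
Now apply Theorem~\ref{thm:pairs}.
\end{proof}

If we give up convexity and finite dimension, pairs suffice for every regularizer.

\begin{proposition}\label{prop:all}
Every continuous regularizer has a consistent surrogate of order two.
\end{proposition}
\begin{proof}
View $J$ as a function of the law of $(T,Z)$, extended continuously to all of $\Delta_{\T\times\Z}$.
If $p^*(X)$ has law $\mu$, then the set $\mathcal Q(\mu)$ of attainable laws has support function $M\mapsto\int\max_t(Mp)_t\,d\mu(p)$.
So $\mathcal Q(\mu)$ depends only on $\mu$, and $\min_{\mathcal Q(\mu)}J$ is weakly continuous in $\mu$.

Let the parameters be the pairs $(\mu,Q)$ with $Q\in\arg\min_{\mathcal Q(\mu)}J$, and let the reports be pairs $(h,p)$, linked to $h$.
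Enumerate the monomials on $\Delta_\Z$ as $g_1,g_2,\dots$, and write $\ones_z$ for the point mass at $z$.
Use \eqref{eq:pair} with $\ell_1=|p-\ones_z|^2$ and the square-summable vector
\[
G=\Big(h\otimes\ones_z-Q,\ \big(2^{-j}(g_j(p)-\textstyle\int g_j\,d\mu)\big)_{j\ge1}\Big).
\]
Up to a constant, the risk is $\E|p-p^*|^2+|\E G|^2$, and this can be made zero.
Along a minimizing sequence, all moments of $\mu$ therefore converge to those of $p^*(X)$, so $J(Q)$ converges to the optimal value.
The law of $(T,Z)$ under $h$ differs from $Q$ by $o(1)$, which gives consistency.
\end{proof}

\subsection{Single examples and batchwise convex losses fail}
Call a surrogate \emph{batchwise convex} if $\U$ is convex and $\ell$ is jointly convex in the $m$ reports, for each parameter and each list of outcomes.
One example is cross-entropy plus the absolute difference between the groups' mean predicted probabilities in the batch.

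\begin{theorem}\label{thm:impossible}
For a parity regularizer, no surrogate of order one is consistent, and no batchwise convex surrogate of any order is consistent.
This holds even on balanced distributions with four feature values that reveal the group.
\end{theorem}

\begin{proof}
Suppose that such a surrogate is consistent.
Let $X=(S,\xi)$ be uniform on $\{a,b\}\times\{\pm1\}$.
For $0\le\gamma<1$, define $P_\gamma$ by
\[
P_\gamma(Y=1\mid a,\xi)=\tfrac12(1+\gamma\xi),\qquad P_\gamma(Y=1\mid b,\xi)=\tfrac12(1-\gamma\xi).
\]
For $\gamma>0$, the most accurate rule $h^*$ accepts exactly $(a,1)$ and $(b,-1)$.
It has $q_a=q_b$, so it minimizes $J$, and $\reg(h)\ge\frac\gamma4\sum_x|h(x)-h^*(x)|$.
By consistency, we may choose a $\gamma$-minimizer $(\theta_\gamma,f_\gamma)$ under $P_\gamma$ whose rule is within $\gamma$ of $h^*$ at every $x$.

The loss is nonnegative, so the risks satisfy $(1-\gamma)^m\Phi_0\le\Phi_\gamma\le(1+\gamma)^m\Phi_0$.
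Let $V=\inf\Phi_0$, which is finite.
It follows that $\delta_\gamma:=\Phi_0(\theta_\gamma,f_\gamma)-V\to0$ as $\gamma\to0$.

For $\boldsymbol\xi\in\{\pm1\}^m$, put
\[
g(\boldsymbol\xi)=\E\,\ell\big(\theta_\gamma,(f_\gamma(S_i,\xi_i),Z_i)_{i=1}^m\big)-V,
\]
where the $Z_i$ are independent and uniform.
Under $P_0$, the sign $\xi$ is independent of $Z$, so $\sum_{\boldsymbol\xi}g(\boldsymbol\xi)=2^m\delta_\gamma$.
The predictors $f^\pm(s,\xi)=f_\gamma(s,\pm1)$ have excess risks $g(\pm\ones)\ge0$ under $P_0$.
If $m=1$, these are the only terms in the sum.
If the surrogate is batchwise convex, every other antipodal pair of terms satisfies
\[
g(\boldsymbol\xi)+g(-\boldsymbol\xi)\ge2\Phi_0\big(\theta_\gamma,\tfrac12(f^++f^-)\big)-2V\ge0.
\]
In both cases $g(\ones)\le2^m\delta_\gamma\to0$.

Thus the models $(\theta_\gamma,f^+)$ form a minimizing sequence under $P_0$.
Their rules converge to accepting all of group $a$ and none of group $b$.
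Every rule has error $1/2$ under $P_0$, and constant rules pay no penalty.
The regret therefore converges to a positive number, a contradiction.
\end{proof}

\begin{corollary}
For every parity regularizer, the least order of a consistent surrogate is two.
\end{corollary}

Intuitively, a consistent loss must let nearly identical agents receive opposite treatments.
If it is of order one or batchwise convex, it must then also let a whole group move to either treatment at almost no cost.
The product term in \eqref{eq:pair} charges for the collective move without charging for variation between agents.

\section{Optimal rates for common fairness metrics}\label{sec:rates}
Throughout this section we work in the balanced setting and fix a gap regularizer $\|q_a-q_b\|$.
Constants may depend on this regularizer, but not on $m$ or $\delta$.

\begin{definition}[Distortion]
The \emph{distortion at precision $\delta$} of a surrogate with loss in $[0,1]$ is the supremum of the regret over all balanced distributions and all $\delta$-minimizers.
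We write $\Dist_m(\delta)$ for its infimum over surrogates of order $m$.
\end{definition}

Put $\kappa_0=\|(1,1)\|>0$.
The objective can be written as
\begin{equation}\label{eq:max}
J(q)=\tfrac12+\max_{n\in\N}\ip nq,\qquad \N=\{(\cc+n',\cc-n'):|\ip{n'}{\cdot}|\le\|\cdot\|\}.
\end{equation}
The set $\N$ is a polytope with at least two vertices, and all its elements agree on vectors with $q_a=q_b$.

We describe a distribution with finitely many feature values by its \emph{cells} $p^x=(P(X=x\mid Z=z))_z$.
Any nonnegative vectors in $\reals^4$ that sum to $\ones$ can be cells, and a rule attains $q=\sum_xh(x)p^x$.
When the features reveal the group, we list the cells of each group as vectors in $\reals^2$ that sum to $(1,1)$.

\subsection{General surrogates}

\begin{theorem}\label{thm:rates}
For $0<\delta\le1$,
\[
\Dist_1(\delta)=\Theta(\delta^{1/4}),\qquad\qquad \Dist_m(\delta)=\Theta\big(\delta+\sqrt{\delta/m}\big)\quad\text{for all }m\ge2.
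\]
\end{theorem}

In particular, no bounded loss of any fixed order improves on the exponent in Theorem~\ref{thm:pairs}.
At order two, the single loss \eqref{eq:pair} attains the optimal rate for all $\delta$.
At order one, Theorem~\ref{thm:impossible} shows that the loss has to change with $\delta$.

The lower bounds use an elementary fact about second differences.
Write $\nabla^2_tV(x)=2V(x)-V(x+t)-V(x-t)$.

\begin{lemma}\label{lem:second}
Let $V$ be concave on an interval $I$, with oscillation at most $\Omega$.
Let $I'$ be a compact interval of positive length in the interior of $I$.
There are $C,t_0>0$, depending only on $I$ and $I'$, such that for each $0<t\le t_0$ some $x\in I'$ has $\nabla^2_tV(x)\le C\Omega t^2$.
\end{lemma}
\begin{proof}
Near $I'$, the function $V$ is $O(\Omega)$-Lipschitz.
Its second differences on a grid of mesh $t$ in $I'$ telescope to $O(\Omega t)$, and the grid has at least $|I'|/t$ points.
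\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
\emph{(1) Upper bound for $m=1$.}
We combine smoothing of the dual problem~\citep{nesterov2005} with the tangent construction of proper losses~\citep{savage1971}.
The parameter is $n\in\N$ and the report is $p\in\Delta_\Z$.
For $0<\sigma\le1$, let
\[
\Psi(n,p)=\sigma\log\big(1+e^{-4\ip np/\sigma}\big),\qquad \psi(n,p)=\big(1+e^{4\ip np/\sigma}\big)^{-1}.
\]
The function $\Psi$ is convex and $K$-smooth in each argument, with $K=C/\sigma$.
Consider the loss
\[
K|p-\ones_z|^2+\Psi(n,p)+\ip{\nabla_p\Psi(n,p)}{\ones_z-p}.
\]
Let $g(n)=\E\Psi(n,p^*(X))$.
Up to a constant, the risk is at least $g(n)+\frac K2\E|p-p^*|^2$, with equality when $p=p^*$.
The range of the loss is $O(K)$.
After rescaling it to $[0,1]$, a $\delta$-minimizer therefore has
\[
\E|p-p^*|^2=O(\delta),\qquad g(n)-g(n^*)=O(K\delta),
\]
where $n^*$ minimizes $g$ over $\N$.

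The rule $\psi(n,p^*(X))$ has rate vector $-\nabla g(n)$.
Convexity and smoothness give $|\nabla g(n)-\nabla g(n^*)|^2\le2K(g(n)-g(n^*))$, and $\psi$ is $O(K)$-Lipschitz in $p$.
So the model's rates are within $O(K\sqrt\delta)$ of $q^*=-\nabla g(n^*)$.
Optimality of $n^*$ says that it maximizes $\ip n{q^*}$ over $\N$.
With $\xi=4\ip{n^*}{p^*(X)}$, we obtain
\[
J(q^*)=\tfrac12+\E\frac{\xi}{1+e^{\xi/\sigma}}\le\tfrac12+\E\min(0,\xi)+\sigma\le\min J+\sigma.
\]
The regret is $O(\sigma+\sqrt\delta/\sigma)$.
Take $\sigma=\delta^{1/4}$.

\medskip
\emph{(2) Lower bound for $m=1$.}
Distortion is nondecreasing in $\delta$, so it suffices to treat small $\delta$.
Fix a surrogate, small constants $x_0,\eta>0$, and $\gamma>0$ much smaller than both.
Write $d_x=(1-x,1+x)$.
For $|x|\le2x_0$, let $Q_x$ have the cells
\begin{align*}
\text{group }a:&\quad \big(0,\tfrac{1-x}2\big),\quad \tfrac12d_x,\quad \big(\tfrac{1+x}2,0\big);\\
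\text{group }b:&\quad v_x:=\big(0,\tfrac{1-x}2\big)+\tfrac3{16}d_x+\tfrac\gamma8(-1,1),\quad (1,1)-v_x.
\end{align*}
For $|\alpha|\le1/8$, obtain $P_{x,\alpha}$ by splitting the cell $\frac12d_x$ into three cells $w_id_{x+i\gamma}$, $i\in\{-1,0,1\}$, where $w_{\pm1}=\frac18+\alpha$ and $w_0=\frac14-2\alpha$.

We first find one model that is nearly optimal for two values of $\alpha$.
The optimal risk $V_0(x)$ under $Q_x$ is an infimum of affine functions, so it is concave.
By Lemma~\ref{lem:second}, fix $|x|\le x_0$ with $\nabla^2_\gamma V_0(x)=O(\gamma^2)$.
Let $V(\alpha)$ be the optimal risk under $P_{x,\alpha}$.
The risk of any model under $P_{x,\alpha}$ is the average, with weights $2w_i$, of three risks under $Q_{x+i\gamma}$; in the $i$th, the unsplit cell uses the report of cell $i$.
A model can also give all three cells the same report.
These two observations give
\[
\sum_i2w_iV_0(x+i\gamma)\le V(\alpha)\le V_0(x).
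\]
Thus the concave function $V$ has oscillation $O(\gamma^2)$.
Applying the lemma again, fix $|\alpha|\le\eta$ with $\nabla^2_\gamma V(\alpha)\le C_\eta\gamma^4$.
The risk of a fixed model is affine in $\alpha$.
A $\gamma^4$-minimizer at $\alpha$ is therefore a $(C_\eta+2)\gamma^4$-minimizer at both $\alpha'=\alpha\pm\gamma$.

It remains to show that no rule has regret at most $\eta\gamma$ at both values.
In what follows, implicit constants do not depend on $\eta$.
Choose $n'$ as in \eqref{eq:max} with $\ip{n'}{(1,1)}=\kappa_0$.
For small $x_0$ we have $\|d_x\|\ge\ip{n'}{d_x}\ge\kappa_0/2$, so there is $\beta=O(x_0)$ with $\ip{\cc+\beta n'}{d_x}=0$.
We may assume $|\beta|\le1/2$, and then
\[
J(q)=\tfrac12+\ip{\cc+\beta n'}{q_a}+\ip{\cc-\beta n'}{q_b}+\widetilde\R(q),\qquad \tfrac12\R\le\widetilde\R\le\tfrac32\R.
\]
The linear part is minimized by accepting exactly $(0,\frac{1-x}2)$, $v_x$, cell $1$, and any fraction of cell $0$.
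Changing the decision on cell $1$ or $-1$ costs order $\gamma$, and changing it on one of the four unsplit cells costs order one.
Accepting weight $\frac1{16}-\alpha'$ from cell $0$ gives $q_a-q_b=\gamma\alpha'(-1,1)$.
Hence $\min J$ exceeds the minimum of $J-\widetilde\R$ by $O(\eta\gamma)$.

Suppose that $h$ has regret at most $\eta\gamma$ at both values of $\alpha'$.
Then $h_1=1-O(\eta)$, $h_{-1}=O(\eta)$, the four unsplit cells are treated correctly up to $O(\gamma)$, and $\|q_a-q_b\|=O(\eta\gamma)$ at both values.
We also have
\[
q_a-q_b=\Big(\sum_iw_ih_i-\tfrac3{16}\Big)d_x+O(\gamma),
\]
which forces $h_0=\frac14+O(\eta)$.
Passing from $\alpha-\gamma$ to $\alpha+\gamma$ now changes $q_a-q_b$ by
\[
2\gamma(h_1+h_{-1}-2h_0)d_x+O(\gamma^2)=\gamma(1+O(\eta))d_x+O(\gamma^2).
\]
For small $\eta$ this has seminorm at least $\kappa_0\gamma/4$, contradicting the bound $O(\eta\gamma)$.
Choosing $\gamma$ with $(C_\eta+2)\gamma^4=\delta$ completes this part.

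\medskip
\emph{(3) Upper bound for $m\ge2$.}
The report is an acceptance probability $u$, and the parameter $\theta\in[-1,1]^2$ is a guess for $q_a-q_b$.
The statistic $\xi_y=4u(\ones\{z=(a,y)\}-\ones\{z=(b,y)\})-\theta_y$ has $|\xi_y|\le5$ and mean $v_y$, where $v=q_a-q_b-\theta$.
Let $m'=\lfloor m/2\rfloor$.
For $t\in[0,1]$, form
\[
U_{y,t}=\prod_{l=1}^{m'}\big(1+it\xi_{l,y}/\sqrt{m'}\big),
\]
and form $U'_{y,t}$ in the same way from another $m'$ examples.
Both have modulus at most $e^{13}$.
The bounded penalty $\sum_y\int_0^1\operatorname{Re}\big[(U_{y,t}-1)\overline{(U'_{y,t}-1)}\big]dt$ has mean
\[
\sum_y\int_0^1\Big|\big(1+itv_y/\sqrt{m'}\big)^{m'}-1\Big|^2dt\ \ge\ c\min(1,m|v|^2),
\]
and this mean is zero at $v=0$.
The inequality holds because the power has modulus at least one, and its argument starts at zero and moves at a speed between $\sqrt{m'}|v_y|/5$ and $\sqrt{m'}|v_y|$.

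To this penalty add $\beta$ times the sum of $\|\theta\|$ and the expected 0-1 loss of the first example, and rescale to $[0,1]$.
Comparing a $\delta$-minimizer with an optimal rule and its true gap gives
\[
\reg(h)\le C\delta/\beta+C|v|-(c/\beta)\min(1,m|v|^2).
\]
Since $|v|\le3$, this is $O(\delta/\beta+\beta/m)$ whenever $\beta$ is at most a small constant $c'$.
Take $\beta=c'\min(1,\sqrt{\delta m})$.

\medskip
\emph{(4) Lower bound for $m\ge2$.}
Fix a surrogate.
For $x\in[\frac38,\frac58]$, give group $a$ the cells $(0,\frac12)$, $(\frac12,\frac12)$, $(\frac12,0)$.
Give group $b$ the cell $(x-\frac14,x+\frac14)$ and its complement.
For a fixed model, $\Phi''(x)=\E[\ell\sum_{i\ne j}\zeta_i\zeta_j]$, where $\zeta_i$ is the derivative of the log-probability of example $i$.
The $\zeta_i$ are independent, centered, and bounded by $8$, so Cauchy--Schwarz gives $|\Phi''|\le100m$.

If $V(x)$ is the optimal risk, then $V(x)-50mx^2$ is concave with oscillation $O(m)$.
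By Lemma~\ref{lem:second}, some $x$ has $\nabla^2_tV(x)=O(mt^2)$.
An $mt^2$-minimizer at $x$ is then an $O(mt^2)$-minimizer at both $x\pm t$.
For $t=c\sqrt{\delta/m}$ with $c$ small, it is a $\delta$-minimizer at both.

Each of these distributions has $\min J=1/4$.
Let $D\in[-1,1]$ be the model's acceptance probability on the first cell of group $b$ minus that on the second.
Its error is at least $\frac14+\frac{1-D}8$.
Between $x-t$ and $x+t$, the vector $q_a$ is unchanged and $q_b$ moves by $2tD(1,1)$.
The two regrets therefore sum to at least
\[
\tfrac14(1-D)+2\kappa_0t|D|\ge\min(\tfrac14,2\kappa_0t).
\]
This proves $\Dist_m(\delta)=\Omega(\sqrt{\delta/m})$.

For the term $\delta$, let $M=\lceil2/\delta\rceil$ and let $I$ be uniform on $\{1,\dots,M\}$, independent of $Z$.
In distribution $j\in\{0,\dots,M\}$, the features reveal $S$ and $I$, and they also reveal $Y$ if $I\le j$.
Then $\min J=\frac12(1-j/M)$.
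Every model for distribution $j$ is available for distribution $j+1$, with the same risk and the same value of $J$.
The optimal risks lie in $[0,1]$, so for some $j$ they drop by at most $\delta/2$ from $j$ to $j+1$.
A $\delta/2$-minimizer for $j$ is then a $\delta$-minimizer for $j+1$, with regret at least $1/(2M)\ge\delta/6$.
\end{proof}

\subsection{Objectives that score treatments directly}
The most literal way to train with a regularizer is to evaluate it on the treatments given to a batch.
We consider all objectives that use the same information.
A \emph{direct objective} is any function $\ell:(\T\times\Z)^m\to[0,1]$, with risk $\E\ell((T_i,Z_i)_{i=1}^m)$ for independent $T_i\sim h(X_i)$.
It need not have the form of a loss plus a regularizer, and it need not estimate $J$.
Let $\Dist^{\mathrm{dir}}_m(\delta)$ be the infimum of the distortion over direct objectives.

\begin{theorem}\label{thm:direct}
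For all sufficiently large $m$ and all $e^{-m/\log^2m}\le\delta\le1/m$,
\[
\Dist^{\mathrm{dir}}_m(\delta)=\Theta\Big(\frac1{\sqrt{m\log(1/\delta)}}\Big).
\]
\end{theorem}

A lower bound on the bias of estimators would not suffice here, since a risk can have the right minimizers while being far from $J$.
Instead, we magnify the risk near a suitable point where the groups are treated equally.
If the distortion were too small, the limit would be a nonconstant analytic function whose level sets have corners.
We control the magnification with a Bernstein-type estimate, proved in Appendix~\ref{app:analytic}.

\begin{lemma}\label{lem:analytic}
Let $0<\sigma\le R/2$ and $\Lambda_1,\Lambda_2\ge0$.
Suppose that a polynomial $g$ satisfies $|g(t)|\le(1+|t|/\sigma)^2e^{\Lambda_1|t|}$ on $[-R,R]$, and $|g(\zeta)|\le e^{\Lambda_2}$ for complex $|\zeta|\le R$.
Then, for an absolute constant $C$ and all complex $|\zeta|\le\sigma$,
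\[
\log|g(\zeta)|\le C\big(1+\Lambda_1\sigma\log(R/\sigma)+\Lambda_2\sigma/R\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
Put $\Lambda=\log(1/\delta)$ and $\sigma=1/\sqrt{m\Lambda}$.
The range of $\delta$ gives $\Lambda\sigma\le1/\log m$ and $1/\sigma\le m\le e^\Lambda$.

\medskip
\emph{Upper bound.}
We estimate a truncated Fourier series, following an idea of \citet{lepski1999}.
Each term of the regularizer is a multiple of $|x|$, where $x=\E\xi$ for some statistic $\xi(T,Z)\in[-1,1]$.
Truncating the series
\[
|x|=\frac\pi2-\frac4\pi\sum_{j\text{ odd}}\frac{\cos jx}{j^2}
\]
to $j\le1/(4\sigma)$ incurs error $O(\sigma)$.
Let $M$ be Poisson with mean $m/2$, so that $\E(1+2ijx/m)^M=e^{ijx}$.
Estimate $e^{ijx}$ by
\[
\sum_{n=0}^m\Pr[M=n]\prod_{l=1}^n(1+2ij\xi_l/m).
\]
Each factor has modulus at most $e^{\Lambda/(8m)}$.
The estimate is therefore bounded by $e^{\Lambda/8}$, and its bias is at most $\E[e^{M/8};M>m]\le e^{-m/20}$.
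Taking real parts, summing, and adding the 0-1 loss gives an estimate of $J$ with bias $O(\sigma)$ and range $O(e^{\Lambda/8})$.
After rescaling, its $\delta$-minimizers have regret $O(\sigma+e^{\Lambda/8}\delta)=O(\sigma)$.

\medskip
\emph{Lower bound.}
Suppose that there is a sequence of direct objectives with $m\to\infty$ and distortion $\varepsilon=o(\sigma)$.
The risk of each is a polynomial $F(q)$ that is the same for all balanced distributions.
It is obtained by summing $\ell$ against products of the probabilities $q_z/4$ and $(1-q_z)/4$.
Hence $0\le F\le1$ on $[0,1]^4$.
Taking absolute values in the same sum gives
\begin{equation}\label{eq:complex}
|F(q+iy)|\le(1+C|y|^2)^m\qquad\text{for }q\in[\tfrac18,\tfrac78]^4,\ y\in\reals^4.
\end{equation}

\emph{Step 1: locating minimizers.}
Suppose that $n\in\N$ attains the maximum in \eqref{eq:max} at $q$.
Consider cells with $|\ip n{p^x}|\ge\gamma>0$, such that those with $\ip n{p^x}<0$ sum to $q$.
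Since $|p^x|\le2$, every attainable $q'$ satisfies
\begin{equation}\label{eq:local}
J(q')-J(q)\ge\ip n{q'-q}\ge\gamma|q'-q|/2.
\end{equation}
Every minimizer of $F$ over the attainable set is therefore within $2\varepsilon/\gamma$ of $q$.

Let $q_0=((\frac14,\frac34),(\frac14,\frac34))$.
Every $n\in\N$ has $\ip n{q_0}=-\frac14$ and $\ip n{\ones-q_0}=\frac14$.
Choose a basis $p^1,\dots,p^4$ of positive vectors near $(\ones-q_0)/8$, with sum $(\ones-q_0)/2$, on which every $n\in\N$ is positive.
Let $K$ be the cone that they generate.
The unit vector $e$ in the direction $\ones-q_0$ lies in its interior, so there is $A\ge1$ with $A|v|e+v\in K$ for all $v$.
Write $q_t=q_0+te$.

Let $\mathcal B$ be the closed ball of a small fixed radius $\rho$ about $q_0$.
For $q\in\mathcal B$, apply \eqref{eq:local} to the cells $q$, $p^1,\dots,p^4$, and $\ones-q-\sum_ip^i$.
For small $\rho$, their attainable set contains $(q+K)\cap\mathcal B$.
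We obtain a point $\widehat q$ such that, uniformly in $q$,
\[
|\widehat q-q|=o(\sigma),\qquad F(\widehat q)\le F(q')\quad\text{for all }q'\in(q+K)\cap\mathcal B.
\]
If $d=|q-q_t|$ and $t^\pm=t\pm A(d+\sigma)$, then $\widehat q\in q_{t^-}+K$ and $\widehat q_{t^+}\in q+K$.
Thus, provided that $|t|+Ad\le\rho/2$,
\begin{equation}\label{eq:sandwich}
F(\widehat q_{t^-})\le F(\widehat q)\le F(\widehat q_{t^+}).
\end{equation}

\emph{Step 2: choosing where to magnify.}
Let $D=4(A+4)/\rho$ and $w(d)=(1+d/\sigma)^2e^{AD\Lambda d}$.
Define
\[
E=\max_{|t|\le\rho,\ q\in\mathcal B}\ \frac{|F(q)-F(q_t)|}{e^{D\Lambda|t|}\,w(|q-q_t|)}.
\]
Let $(t^*,q^*)$ attain this maximum, and put $d^*=|q^*-q_{t^*}|$.

In the distribution used to define $\widehat q_0$, the point $q_{\rho/D}$ is attainable and has regret bounded away from zero.
It is therefore not a $\delta$-minimizer, so $F(q_{\rho/D})>F(\widehat q_0)+\delta$.
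One of these two values differs from $F(q_0)$ by at least $\delta/2$.
Hence, for large $m$,
\[
E\ge\frac{\delta}{2w(\rho/D)}\ge e^{-(A+4)\Lambda}.
\]
Since $0\le F\le1$, we also have $E\le e^{-D\Lambda(|t^*|+Ad^*)}$.
It follows that $|t^*|+Ad^*\le\rho/4$.

Normalize $F$ by setting
\[
H(q)=\frac{F(q)-F(q_{t^*})}{Ee^{D\Lambda|t^*|}}.
\]
Then $|H(q)|\le w(|q-q_{t^*}|)$ on $\mathcal B$, with equality at $q^*$.
Take $|q-q_0|\le\rho/2$ and a real unit vector $u$.
We apply Lemma~\ref{lem:analytic} to $g(\zeta)=H(q+\zeta u)/w(|q-q_{t^*}|)$, with $R=\rho\Lambda\sigma/2$.
Its first hypothesis holds with $\Lambda_1=AD\Lambda$, because $w(d+d')\le w(d)w(d')$.
Its second holds with $\Lambda_2=O(\Lambda)$, by \eqref{eq:complex} and the lower bound on $E$.
Since $\Lambda\sigma\log\Lambda\le1$, the lemma bounds $g$ by a constant on $|\zeta|\le\sigma$.
Cauchy's estimate gives
\begin{equation}\label{eq:derivs}
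|\partial_u^jH(q)|\le C\,j!\,\sigma^{-j}\,w(|q-q_{t^*}|)\qquad\text{for all }j\ge0.
\end{equation}

\emph{Step 3: $d^*=O(\sigma)$.}
By \eqref{eq:derivs} with $j=1$, we have $|H(\widehat{q^*})|\ge w(d^*)/2$ for large $m$.
By \eqref{eq:sandwich}, it follows that $|H(\widehat q_{t'})|\ge w(d^*)/2$ for one of $t'=t^*\pm A(d^*+\sigma)$.

Now walk from $q_{t^*}$ to $q_{t'}$ in steps of length at most $\sigma$, and take one more step to $\widehat q_{t'}$.
This takes at most $(A+2)(1+d^*/\sigma)$ steps.
Each step starts at a point $q_t$ with $|t|\le|t^*|+A(d^*+\sigma)$.
By the definition of $E$, it changes $H$ by at most $e^{AD\Lambda(d^*+\sigma)}w(\sigma)\le5e^{AD\Lambda d^*}$.
Since $H(q_{t^*})=0$, we get
\[
\tfrac12(1+d^*/\sigma)^2\le5(A+2)(1+d^*/\sigma),
\]
as required.

\emph{Step 4: the limit.}
Consider the functions $v\mapsto H(q_{t^*}+\sigma v)$.
By \eqref{eq:derivs} and polarization, their partial derivatives of order $j$ are $O(e^jj!)$ on each compact set.
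A subsequence therefore converges locally uniformly to a real analytic function $H_\infty$ on $\reals^4$.
It vanishes at zero.
By Step 3 and $|H(q^*)|\ge1$, it is not constant.

Fix a vertex $n$ of $\N$, and take $v$ in the nonempty open cone where $n$ uniquely maximizes $\ip{\cdot}{v}$.
All elements of $\N$ agree on $q_{t^*}$, so $n$ attains the maximum in \eqref{eq:max} at $q=q_{t^*}+\sigma v$.
Let $p$ be a small fixed vector with positive entries.
If $\ip np>0$, apply \eqref{eq:local} to the cells $q$, $p$, $\ones-q-p$.
The minimizer of $F$ is within $o(\sigma)$ of $q$, while $q+\sigma tp$ is eventually attainable for each fixed $t>0$.
In the limit, $H_\infty(v)\le H_\infty(v+tp)$, so $\ip{\nabla H_\infty(v)}p\ge0$.
If $\ip np<0$, the cells $q-p$, $p$, $\ones-q$ give $\ip{\nabla H_\infty(v)}p\le0$ in the same way.

By continuity in $p$, the gradient $\nabla H_\infty(v)$ is orthogonal to every positive vector in $n^\perp$.
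These vectors span $n^\perp$, because $\ip n\ones=0$.
So $\nabla H_\infty$ is a multiple of $n$ on an open set, and by analyticity it is a multiple of $n$ everywhere.
Two distinct vertices of $\N$ are not parallel, since both take the value $-\frac14$ at $q_0$.
Hence $\nabla H_\infty=0$, a contradiction.
\end{proof}

\section{Discussion and Conclusion}
A parity regularizer changes what a loss must observe: the regularized property cannot be elicited consistently from one example at a time, but it can from two.
For convex Lipschitz regularizers, the resulting problem is a single convex risk minimization of fixed prediction dimension.
The additional predictions matter as much as the second example.
With them, batches of size two reach any accuracy.
With treatments alone, accuracy $\varepsilon$ at polynomial precision needs batches of size $\varepsilon^{-2}$, up to a logarithmic factor.

\paragraph{Limitations and considerations}
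As in~\citep{finocchiaro2023}, we compare against unrestricted predictors.
For a restricted class, the $\delta$ in Theorem~\ref{thm:pairs} includes the approximation error of the surrogate, auxiliary outputs included.
Convexity is in the predictions and shared parameters, and need not survive a nonlinear parametrization.
Our rules may randomize, which is not acceptable in every application.
The distributions in the lower bound of Theorem~\ref{thm:direct} do not reveal the group, whereas those in the other lower bounds do.
We have not evaluated the pair loss empirically, and our results do not say which regularizer is appropriate in a given setting.

\paragraph{Future work}
We have not optimized the prediction dimension in Theorem~\ref{thm:pairs}, or the dependence of its constant on the number and sizes of the groups.
It would also be useful to know which restricted hypothesis classes admit a comparable guarantee, and which nonconvex regularizers admit a pair loss with convex risk.

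\appendix
\section{Proof of Lemma~\ref{lem:analytic}}\label{app:analytic}
By symmetry, it suffices to work in the upper half of the disc $|\zeta|\le R$.
For $\zeta=re^{i\vartheta}$ with $0\le\vartheta\le\pi$, define
\begin{align*}
\varphi(\zeta)&=\operatorname{Re}\zeta+\frac2\pi\operatorname{Im}\Big(\zeta\log\frac R\zeta\Big)
=r\Big(1-\frac{2\vartheta}\pi\Big)\cos\vartheta+\frac2\pi\,r\sin\vartheta\,\log\frac Rr,\\
\omega(\zeta)&=\frac2\pi\arg\frac{R+\zeta}{R-\zeta}.
\end{align*}
Both functions are harmonic, bounded, and nonnegative in the half-disc.
On the diameter we have $\varphi(t)=|t|$, and on the semicircle we have $\omega=1$.
Also $|\zeta/\sigma+i|\ge1$ throughout, and $(1+|t|/\sigma)^2\le2|t/\sigma+i|^2$ for real $t$.
The hypotheses therefore give
\[
\log|g(\zeta)|\le\log2+2\log|\zeta/\sigma+i|+\Lambda_1\varphi(\zeta)+\Lambda_2\omega(\zeta)
\]
on the boundary, except possibly at $\pm R$.
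The left side is subharmonic and bounded above, so the maximum principle extends the inequality to the interior.
For $|\zeta|\le\sigma\le R/2$, we have $|\zeta/\sigma+i|\le2$, $\varphi(\zeta)\le\sigma(1+\log(R/\sigma))$, and $\omega(\zeta)\le2\sigma/R$.
This proves the lemma. \qed

\end{document}
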